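# A Minimax Theorem for Pessimistic Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy multi-objective optimization uses logged data to choose $K$ policies whose values in $m$ objectives have a large hypervolume. The existing pessimistic approach bounds each objective separately, and so cannot benefit from correlated errors. We study pessimism over an arbitrary convex confidence set, for policy classes that are closed under mixing. Our main result is a minimax theorem. If the confidence set has width $\tau$, then $K$ policies fixed in advance attain the hypervolume of the entire Pareto front of the least favorable model, up to a gap whose worst-case order is exactly
$$K^{-1/(m-1)}+\min\{\tau^{3/2},\ \tau\lambda,\ \lambda^2\},\qquad \lambda=(\log K)^{-1/(m-1)}.$$
The constants depend only on $m$. The bound $K^{-1/(m-1)}+\tau^{3/2}$ is attained by convex optimization, with no hypervolume oracle. As a consequence, only the error normal to the front contributes to the regret at first order. In a Gaussian model with many actions, the resulting regret is optimal including its constant, and learners that ignore correlations can be worse by an arbitrarily large factor.

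## 1 Introduction

In *a-posteriori multi-objective optimization*, a designer receives several candidate solutions and selects the one with the preferred trade-off. When the candidates are policies, they often have to be learned *off-policy*, from the logs of an earlier system. Alizadeh et al. (2024) formulated this task as maximizing the *hypervolume* of $K$ policies, and proposed replacing each objective value with a lower confidence bound.

Their error bound is a sum of $Km$ confidence widths. It also requires an approximate maximization oracle, which they provide only for small finite policy classes. They left open whether correlations among the objectives can be exploited. The natural approach is to maximize the worst-case hypervolume over a joint confidence set. However, this game is not convex-concave, so the classical minimax theorem gives neither its value nor a way to solve it.

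To see what is at stake, consider an audio service that trades off listening time between music and podcasts. The logs may determine the total time under a new policy accurately, and its split only poorly. The error then moves the policy along the Pareto front, where other policies can take its place. Separate lower bounds subtract the error from both objectives and may discard the policy. We show that errors along the front cost nothing at first order, provided that the returned policies are mixed appropriately.

We make the following contributions. First, we determine the minimax gap of the hypervolume game up to constants, for all $K\ge2$ and all confidence widths (Theorem 2). The bound does not depend on the number of contexts, actions, or model parameters, and needs no smoothness of the front. Second, we give a convex method that attains this bound unless $K$ is exponentially large, and that needs only the comparator policies to be well estimated (Theorem 1). Third, we combine the method with inverse propensity scores and obtain a regret bound governed by the variance normal to the front (Corollary 1). Finally, we find the exact first-order regret in a Gaussian model, both with and without knowledge of the correlations (Theorem 3).

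## 2 Setting

We define the optimization problem in Section 2.1 and its pessimistic version in Section 2.2.

### 2.1 Multi-Objective Policy Optimization

We fix $m\ge2$ and let $d=m-1$. The maximum norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and the probability simplex in $\mathbb R^m$ is $\Delta$. Vector inequalities are entry-wise. Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $m$.

Given contexts $x_1,\dots,x_n$, finitely many actions, and mean rewards $r(x,a)\in[0,1]^m$, the value of policy $\pi$ is
$$V(\pi)=\frac1n\sum_{t=1}^n\sum_a\pi(a\mid x_t)\,r(x_t,a).$$
We use only that this map is affine. Thus a *policy class* $\Pi$ is any nonempty compact convex subset of a Euclidean space, and a *value function* is any affine map $V:\Pi\to[0,1]^m$. Convexity means that policies can be mixed at random.

A point $y$ is *dominated* by a compact set $X\subset\mathbb R^m$ if $y\le v$ for some $v\in X$. Let $H(X)$ be the volume of the nonnegative points dominated by $X$. The *hypervolume* of $S\subseteq\Pi$ is $\mathrm{vol}(S,V)=H(V(S))$.

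### 2.2 Joint Pessimism

A *confidence set* $\mathcal C$ is a nonempty compact convex set of value functions. It may couple both objectives and policies. The *width* of a policy is
$$c(\pi)=\max_{V,V'\in\mathcal C}\|V(\pi)-V'(\pi)\|.$$
No set of policies can guarantee more than $v_*=\min_{V\in\mathcal C}\mathrm{vol}(\Pi,V)$ over $\mathcal C$, even if it is infinite and chosen after $V$ is revealed. The *minimax gap* is the price of committing to $K$ policies first:
$$\Gamma(K,\tau)=\sup_{\Pi,\,\mathcal C}\Big[\min_{V\in\mathcal C}\mathrm{vol}(\Pi,V)-\max_{|S|\le K}\min_{V\in\mathcal C}\mathrm{vol}(S,V)\Big].$$
The supremum is over all instances, of any dimension, in which every width is at most $\tau$. A gap of order $\tau$ is as large as the statistical error itself. To exploit the shape of $\mathcal C$, we need a gap of $o(\tau)$.

## 3 Off-Policy Joint Estimation

Our analysis applies to any confidence set. Here we construct one from *inverse propensity scores (IPS)*.

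A logging policy produces independent pairs $(A_t,Y_t)$ for $t\le n$, where $n\ge2$, $A_t\sim\pi_0(\cdot\mid x_t)$, and $Y_t\in[0,1]^m$ has conditional mean $r(x_t,A_t)$. Let $\Pi$ consist of the mixtures of $\pi_1,\dots,\pi_N$, identified with their weight vectors. Assume that $\pi_j\le M_j\pi_0$, where $M_j\ge1$. Let $\hat V_j$ and $\hat\Sigma_j$ be the sample mean and unbiased sample covariance of the vectors $\frac{\pi_j(A_t\mid x_t)}{\pi_0(A_t\mid x_t)}Y_t$.

Let $L=\log(4N(n+1)^m/\delta)$. We define $\mathcal C$ as the set of value functions $V'$ such that
$$|w\cdot(V'(\pi_j)-\hat V_j)|\le\sqrt{\frac{2L\,w^\top\hat\Sigma_jw}{n}}+\frac{7M_jL}{3(n-1)}\tag{1}$$
for all $j$ and all $w\in\Delta$ whose entries are multiples of $1/n$.

**Lemma 1.** *With probability at least $1-\delta$, we have $V\in\mathcal C$. In this case, all $V'\in\mathcal C$, $j\le N$, and $g\in\mathbb R^m_+$ satisfy*
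$$|g\cdot(V-V')(\pi_j)|\le\sqrt{8L\,g^\top\hat\Sigma_jg/n}+O(\|g\|_1M_jL/n).$$

*Proof.* Consider $n$ independent variables in $[0,1]$ with sample variance $\hat\sigma^2$. With probability at least $1-\delta'$, the expectation of their average exceeds the average by at most $\sqrt{2\hat\sigma^2\log(2/\delta')/n}+7\log(2/\delta')/(3(n-1))$ (Maurer and Pontil, 2009, Theorem 11). Rescaling and a union bound over signs, $j$, and $w$ give (1) for $V$.

For the second claim, round $g/\|g\|_1$ to the grid, which moves it by $O(1/n)$. Then apply (1) to $V$ and $V'$. ∎

## 4 Analysis

This section is organized as follows. In Section 4.1, we linearize the hypervolume. In Section 4.2, we show that a fixed list of mixtures realizes the linearized value. In Section 4.3, we maximize that value and obtain our method. We state the sharp minimax theorem in Section 4.4 and discuss the results in Section 4.5. Omitted proofs are in the appendices.

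### 4.1 Linearized Hypervolume

We view fronts along the diagonal. Define
$$\zeta(y)=(y_i-y_m)_{i\le d},\qquad Jz=(z,0)-\Big(\tfrac1m\textstyle\sum_iz_i\Big)\mathbf 1.$$
Each $y\in\mathbb R^m$ is uniquely $Jz+t\mathbf 1$ with $z=\zeta(y)\in\mathbb R^d$, and this change of variables preserves volume. For a nonempty compact set $X$, let
$$f_X(z)=\max_{v\in X}\min_i(v-Jz)_i,\qquad y_X(z)=Jz+f_X(z)\mathbf 1,\qquad b(z)=\max_i(-Jz)_i.$$
The function $f_X$ is $2$-Lipschitz and $y_X$ is $4$-Lipschitz. The point $Jz+t\mathbf 1$ is nonnegative and dominated by $X$ exactly when $b(z)\le t\le f_X(z)$. Hence $H(X)=\int(f_X-b)_+$.

We call a nonempty compact convex set $X\subseteq[0,2]^m$ a *body*. For a body, $f_X$ is concave and $D_X=\{f_X\ge b\}$ is a convex subset of $\Omega=[-2,2]^d$. Every nonempty compact set $Y$ satisfies
$$H(Y)\ge\int_{D_X}(f_Y-b)=H(X)+\int_{D_X}(f_Y-f_X).\tag{2}$$
The set dominated by $X$ has a supporting hyperplane at $y_X(z)$. So there is a *normal* $w_X(z)\in\Delta$, unique for almost all $z$, such that
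$$w_X(z)\cdot(y-y_X(z))\le0\quad\text{for all $y$ dominated by }X.\tag{3}$$

We use two standard facts throughout. First, $H$ is $O(1)$-Lipschitz in the Hausdorff distance on compact subsets of $[0,2]^m$. Second, for $\rho\lesssim1$, the $\rho$-neighborhood of the boundary of a convex subset of $\Omega$ has measure $O(\rho)$.

**Lemma 2.** *Let $X$ and $Y$ be bodies with $|f_X-f_Y|\le\eta\lesssim1$.*

*(a) For each $\rho>0$, there is a function $o_\rho$ such that $\int_\Omega o_\rho\lesssim\rho$, and $\|w_X(u)-w_X(z)\|_1\le o_\rho(z)$ whenever $\|u-z\|\le\rho$.*

*(b) $\int_\Omega\|w_X-w_Y\|_1\lesssim\sqrt\eta$.*

*(c) $H(Y)\le H(X)+\int_{D_X}(f_Y-f_X)+O(\eta^2)$.*

Suppose that each point $y_X(z)$ moves to $p(z)$, where $p$ is measurable. We define the *linearized hypervolume* as
$$\Phi_X(p)=H(X)+\int_{D_X}w_X\cdot(p-y_X).$$
It depends only on the normal component of the displacement.

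**Lemma 3.** *Let $X$ and $Y$ be as in Lemma 2. Suppose that $p(z)$ is dominated by $Y$ and $\|p(z)-y_X(z)\|\le\tau$ for all $z\in D_X$. Then $H(Y)\ge\Phi_X(p)-O(\tau\sqrt\eta)$.*

*Proof.* By (3), $w_Y\cdot(p-y_Y)\le0$. Therefore,
$$f_Y-f_X\ge w_Y\cdot(p-y_X)\ge w_X\cdot(p-y_X)-\tau\|w_X-w_Y\|_1.$$
Now apply (2) and Lemma 2(b). ∎

### 4.2 Multiscale Mixing

Lemma 3 uses the whole convex hull of the displaced points, and the useful part of that hull depends on the unknown displacement. We now show that one short list of mixtures works for all displacements. This is the key step of the paper.

Fix $\varepsilon\in(0,1]$. Let $s_j=2^j\sqrt\varepsilon$ for $j=0,\dots,\ell$, where $\ell$ is the largest index with $s_\ell\le\varepsilon^{1/3}$. Let $\beta_j$ be the uniform density on $[-s_j,s_j]^d$. Our *kernels* are the densities $\beta_j$, with scales $s_j$, and the convolution $\beta_0*\beta_0$, with scale $s_0$.

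For each kernel of scale $s$, the list $\mathcal M_\varepsilon$ contains its translates to the points of a minimal $s^2$-net of $[-4,4]^d$. These are probability measures on $\Omega'=[-6,6]^d$, and
$$|\mathcal M_\varepsilon|\lesssim\sum_js_j^{-2d}\lesssim\varepsilon^{-d}.$$

**Lemma 4.** *Let $X$ be a body and let $\|p-y_X\|\le\varepsilon^{2/3}$ on $\Omega'$. Then $U=\{\int p\,d\mu:\mu\in\mathcal M_\varepsilon\}$ satisfies*
$$H(U)\ge\Phi_X(p)-O(\varepsilon).$$

The proof is a dichotomy. If the normal displacement is rough, then the surfaces obtained at different scales cross, and their union gains volume. Otherwise it is smooth enough that sliding it along the front loses little.

*Proof.* Let $\tau=\varepsilon^{2/3}$, so that $\tau\le s_0$ and $s_\ell\asymp\sqrt\tau$. We drop the subscript $X$ and set $p=y$ outside $\Omega'$. Define
$$e=p-y,\qquad\varphi=w\cdot e,\qquad\psi=f_U-f,\qquad \mathrm{osc}[G](z)=\max_{\|v-z\|\le2\tau}|G(v)-G(z)|.$$
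By (2), it suffices to prove $\int_D\psi\ge\int_D\varphi-O(\varepsilon)$. Note that convolving a function bounded by $\tau$ with a kernel of scale $s$ gives an $O(\tau/s)$-Lipschitz function.

**Step 1: One kernel.** Fix a kernel $\kappa$ of scale $s$ and a point $z\in D$. Since $\kappa$ is symmetric,
$$\zeta((\kappa*p)(v))=v+\zeta((\kappa*e)(v)).$$
The continuous map $v\mapsto z-\zeta((\kappa*e)(v))$ sends the cube $\{\|v-z\|\le2\tau\}\subseteq[-4,4]^d$ into itself. By Brouwer's theorem, it has a fixed point $v$. For this $v$,
$$(\kappa*p)(v)=y(z)+t\mathbf 1,\qquad t=w(z)\cdot\big((\kappa*p)(v)-y(z)\big).$$
As $\kappa*p$ is $O(1)$-Lipschitz, $U$ contains a point within $O(s^2)$ of $(\kappa*p)(v)$. Thus $\psi(z)\ge t-O(s^2)$.

Every $u$ in the support of $\kappa(v-\cdot)$ has $\|u-z\|\le4s$. By (3), $w(u)\cdot(y(u)-y(z))\ge0$. Hence
$$\begin{aligned}w(z)\cdot(p(u)-y(z))&=w(u)\cdot(y(u)-y(z))+\varphi(u)+(w(z)-w(u))\cdot(p(u)-y(z))\\&\ge\varphi(u)-O(s)\,o_{4s}(z).\end{aligned}$$
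We average over $u$ and use Lemma 2(a) to get
$$\psi\ge\kappa*\varphi-\mathrm{osc}[\kappa*\varphi]-R_s\quad\text{on }D,\qquad R_s\ge0,\quad\int_DR_s\lesssim s^2.\tag{4}$$
Moreover, $\kappa*1_D-1_D$ vanishes outside the $2s$-neighborhood of the boundary of $D$. Therefore,
$$\Big|\int_D\kappa*\varphi-\int_D\varphi\Big|\lesssim\tau s\le s^2.\tag{5}$$

**Step 2: Adjacent scales agree.** If $\int_D\psi\ge\int_D\varphi$, we are done. Otherwise (5) gives $\int_D(\psi-\beta_j*\varphi)\le O(s_j^2)$ for all $j$.

Since $\mathrm{osc}[\beta_j*\varphi]\lesssim\tau^2/s_j$, inequality (4) bounds the integral of the negative part of $\psi-\beta_j*\varphi$ by $O(s_j^2+\tau^2/s_j)$. Together, these bounds give
$$\int_D|\psi-\beta_j*\varphi|\lesssim s_j^2+\tau^2/s_j.$$
For $j<\ell$, let $\varphi_j=(\beta_j-\beta_{j+1})*\varphi$, and let $D_j$ be the $4s_j$-neighborhood of $D$. We use the triangle inequality on $D$, and $|\varphi_j|\le2\tau$ on $D_j\setminus D$, to obtain
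$$\int_{D_j}|\varphi_j|\lesssim s_j^2+\tau^2/s_j.\tag{6}$$

**Step 3: The finest scale is smooth.** We have the telescoping identity
$$\beta_0*\beta_0*\varphi=\beta_\ell*\beta_\ell*\varphi+\sum_{j<\ell}(\beta_j+\beta_{j+1})*\varphi_j.$$
For $\beta\in\{\beta_j,\beta_{j+1}\}$, let $k(u)=\sup_{\|h\|\le2\tau}|\beta(u+h)-\beta(u)|$. This function is supported in $[-4s_j,4s_j]^d$ and has integral $O(\tau/s_j)$. Also, $\mathrm{osc}[\beta*\varphi_j]\le k*|\varphi_j|$. By (6),
$$\begin{aligned}\int_D\mathrm{osc}[\beta_0*\beta_0*\varphi]&\lesssim\frac{\tau^2}{s_\ell}+\sum_{j<\ell}\frac\tau{s_j}\Big(s_j^2+\frac{\tau^2}{s_j}\Big)\\&\lesssim\frac{\tau^2}{s_\ell}+\tau s_\ell+\frac{\tau^3}{s_0^2}\lesssim\varepsilon.\end{aligned}$$
The claim follows from (4) and (5) with $\kappa=\beta_0*\beta_0$. ∎

### 4.3 Hypervolume Maximization

Lemma 4 lets us replace the hypervolume with a linear payoff. For such payoffs the classical minimax theorem applies: a continuous bi-affine function on a product of compact convex sets has equal max-min and min-max values (Sion, 1958).

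Suppose that all widths are at most $\tau\le1$. Fix $V_0\in\mathcal C$, a body $X$, and $h\in(0,1]$. Partition $\Omega'$ into $O(h^{-d})$ cubes $Q$ of side at most $h$, with centers $z_Q$ and volumes $|Q|$. We choose a policy $\pi_Q\in\Pi$ and a slack $u_Q\in\mathbb R_+^m$ for each cube by solving
$$\begin{aligned}\max_{(\pi_Q,u_Q)}\ \min_{V\in\mathcal C}\ &\sum_{Q:\,z_Q\in D_X}|Q|\;w_X(z_Q)\cdot\big(V(\pi_Q)-u_Q-y_X(z_Q)\big)\\\text{subject to }\ &\|V_0(\pi_Q)-u_Q-y_X(z_Q)\|\le4\tau\quad\text{for all }Q.\end{aligned}\tag{7}$$

**Lemma 5.** *Suppose that $|f_X-f_{V(\Pi)}|\le3\tau$ for all $V\in\mathcal C$. Then (7) has a solution. For every $V\in\mathcal C$, the function $p_V$ that equals $V(\pi_Q)-u_Q$ on $Q$ satisfies*
$$\|p_V-y_X\|\le5\tau+2h\quad\text{on }\Omega',\qquad\Phi_X(p_V)\ge v_*-O(\tau^2+h).$$

*Proof.* Fix $V\in\mathcal C$ and let $Y=V(\Pi)$. Choose $\pi_Q$ with $V(\pi_Q)\ge y_Y(z_Q)$, and let $u_Q=V(\pi_Q)-y_Y(z_Q)$. This choice is feasible. Its payoff against $V$ is
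$$\sum_{z_Q\in D_X}|Q|\,(f_Y-f_X)(z_Q)\ge\int_{D_X}(f_Y-f_X)-O(h)\ge v_*-H(X)-O(\tau^2+h),$$
where the last step is Lemma 2(c). The feasible set is compact and convex, and does not depend on $V$. By the minimax theorem, a solution of (7) achieves this lower bound against all $V$ at once.

The bound on $\|p_V-y_X\|$ follows from the constraint, the width bound, and the Lipschitz property of $y_X$. Finally, the payoff is a Riemann sum for $\Phi_X(p_V)-H(X)$. Boundary cubes contribute an error of $O(h)$. The other cubes contribute $O(\int_\Omega(h+o_h))=O(h)$. ∎

We now define our method, `jointHVI`. For $t\in\{1/8,1/16,\dots\}$, let $\Pi_t=\{\pi\in\Pi:c(\pi)\le t\}$, which is compact and convex. If $\Pi_t$ is nonempty, we do the following.

1. Solve (7) over $\Pi_t$, with $X=V_0(\Pi_t)$, $\tau=t$, and $h=t^{3/2}$.
2. Form $S_t=\{\sum_Q\mu(Q)\pi_Q:\mu\in\mathcal M_\varepsilon\}$, where $\varepsilon=(8t)^{3/2}$.

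The size bounds $|S_t|\lesssim t^{-3d/2}$ form a geometric sequence. Let $t_K$ be the smallest $t$ at which their running sum is at most $K$, so that $t_K^{3/2}\lesssim K^{-1/d}$. The method returns $\hat S=\bigcup_{t\ge t_K}S_t$. If $t_K$ does not exist or the union is empty, it returns any policy.

**Theorem 1.** *Let $\Pi'\subseteq\Pi$ be any policy class, and let $\tau=\max_{\pi\in\Pi'}c(\pi)$. The output of `jointHVI` satisfies*
$$\min_{V\in\mathcal C}\mathrm{vol}(\hat S,V)\ge\min_{V\in\mathcal C}\mathrm{vol}(\Pi',V)-O(K^{-1/d}+\tau^{3/2}).\tag{8}$$
*Moreover, let $V\in\mathcal C$ and $X=V(\Pi')$, and choose $\pi_z\in\Pi'$ measurably so that $V(\pi_z)\ge y_X(z)$. Then*
$$\mathrm{vol}(\Pi',V)-\mathrm{vol}(\hat S,V)\le\max_{V'\in\mathcal C}\int_{D_X}w_X(z)\cdot(V-V')(\pi_z)\,dz+O(K^{-1/d}+\tau^{3/2}).\tag{9}$$

*Proof.* Claim (8) is trivial if $\tau>1/8$ or $t_K$ does not exist. Otherwise let $t$ be the smallest level that is at least $\max\{\tau,t_K\}$. Then $\Pi'\subseteq\Pi_t$.

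Fix $V\in\mathcal C$. By Lemma 5, the function $p_V$ at this level is within $7t\le\varepsilon^{2/3}$ of $y_{V_0(\Pi_t)}$. Since $V$ is affine and $u_Q\ge0$, we have $V(\sum_Q\mu(Q)\pi_Q)\ge\int p_V\,d\mu$. Lemmas 4 and 5 now give
$$\mathrm{vol}(S_t,V)\ge\min_{V'\in\mathcal C}\mathrm{vol}(\Pi_t,V')-O(t^{3/2}).$$
This proves (8).

For (9), we lower bound $\mathrm{vol}(\Pi',V')$ for each $V'\in\mathcal C$ and substitute into (8). The bound is Lemma 3 with $Y=V'(\Pi')$, $\eta=\tau$, and $p(z)=y_X(z)+(V'-V)(\pi_z)\le V'(\pi_z)$. ∎

Theorem 1 says that learning a set of policies costs no more, at first order, than bounding a single number, the hypervolume of the comparator class. Policies outside that class may be estimated arbitrarily badly.

We specialize the theorem to Section 3. Let $\Pi'$ consist of the mixtures of $\{\pi_j\}_{j\in I}$. Write $\pi_z=\sum_{j\in I}q_j(z)\pi_j$, and define
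$$g_j=\int_{D_X}q_j(z)\,w_X(z)\,dz.$$
This is the total normal of the part of the front that $\pi_j$ generates. Note that $\sum_j\|g_j\|_1=|D_X|=O(1)$.

**Corollary 1.** *Run `jointHVI` with (1). With probability at least $1-\delta$, for all nonempty $I$ and $M=\max_{j\in I}M_j$,*
$$\mathrm{vol}(\Pi',V)-\mathrm{vol}(\hat S,V)\le\sqrt{\frac{8L}n}\sum_{j\in I}\sqrt{g_j^\top\hat\Sigma_jg_j}+O\Big(K^{-1/d}+\big(M^2L/n\big)^{3/4}\Big).$$

*Proof.* We may assume $M^2L\le n$. On the event in Lemma 1, the widths on $\Pi'$ are $O(M\sqrt{L/n})$. The integral in (9) equals $\sum_jg_j\cdot(V-V')(\pi_j)$, and Lemma 1 bounds each term. ∎

### 4.4 Minimax Gap

A second-order expansion might suggest a remainder of $\tau^2$ in (8). Our main theorem shows that $\tau^{3/2}$ is correct, and describes what happens for every larger budget.

**Theorem 2.** *For all $K\ge2$ and $\tau\in(0,1]$,*
$$\Gamma(K,\tau)\asymp K^{-1/d}+\min\{\tau^{3/2},\ \tau\lambda,\ \lambda^2\},\qquad\lambda=(\log K)^{-1/d}.$$
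*The lower bound holds with one context and finitely many actions.*

The proof is in Appendix B. Theorem 2 says that the gap vanishes as $K\to\infty$, uniformly over all policy classes and confidence sets. For $K\le\exp(\tau^{-d/2})$, the minimum equals $\tau^{3/2}$, and the guarantee of `jointHVI` is optimal.

### 4.5 Discussion

Alizadeh et al. (2024, Theorem 2) give the guarantee
$$\mathrm{vol}(\hat S,V)\ge\alpha\,\mathrm{vol}(S_*,V)-2\sum_{\pi\in S_*}\sum_{i=1}^mc_i(\pi).$$
Here $S_*$ is the best set of $K$ policies, $c_i(\pi)$ is a confidence radius in objective $i$, and $\alpha$ is the quality of the oracle. Theorem 1 differs in three ways. It has no factor $\alpha$. Its statistical term does not grow with $K$. And errors in different objectives are added before their size is taken, so they can cancel.

The method never evaluates a hypervolume. It computes $f_X$ and $w_X$ at $O(K)$ points by convex optimization, and solves $O(\log K)$ bilinear games with $O(K)$ policies in total. For the confidence set (1) and fixed $m$, all of these are linear programs of size polynomial in $N$, $n$, and $K$.

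The price is that $\Pi$ must be convex and that the term $K^{-1/d}$ appears, because we compete with an entire front. The statistical term dominates once $K\gg\tau^{-d}$. For very small $K$ and an exact oracle, the earlier bound can be the better one.

## 5 Benefit of Correlations

Theorem 2 takes the confidence set as given. We now show that our method is also optimal among all learners, and determine how much correlations help.

Let $\Pi$ be the mixtures of $N$ actions with means $V_j\in[0,1]^m$. The learner observes independent estimates $\hat V_j\sim\mathcal N(V_j,\Sigma_j/n)$ with $\Sigma_j\succ0$, and returns $K$ policies. A *joint* learner is told the matrices $\Sigma_j$. A *separate* learner is told only their diagonals.

A *target* is a list of $N_0$ means $v=(v_j)$ and covariances $\Sigma_j$, with eigenvalues in a fixed compact subinterval of $(0,\infty)$. Let $F(v)=H(\mathrm{conv}\{v_j\})$. An instance *contains* the target if $N_0$ of its actions have these parameters. Their positions are unknown and the other actions are arbitrary. Define
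$$R=\inf_{\text{learners}}\ \sup_{\text{instances containing the target}}\big(F(v)-\mathbb E\,\mathrm{vol}(\hat S,V)\big).$$
We write $R_{\rm joint}$ and $R_{\rm sep}$ for the two types of learners, which may be randomized.

Let $\tau_n=\sqrt{2\log N/n}$. Let $\omega_{\rm joint}$ and $\omega_{\rm sep}$ be the largest values of $F(v)-F(v')$ over $v'_j\in[0,1]^m$ subject to, respectively,
$$\|\Sigma_j^{-1/2}(v_j'-v_j)\|_2\le\tau_n\ \text{ for all }j,\qquad|v'_{j,i}-v_{j,i}|\le\tau_n\sqrt{\Sigma_{j,ii}}\ \text{ for all }i,j.$$

**Theorem 3.** *Consider any sequence of $n$, $N$, $K$, and targets with $N\to\infty$, $\tau_n\to0$, $K^{-1/d}=o(\tau_n)$, and $\log(N_0K)=o(\log N)$. Then*
$$R_{\rm joint}=\omega_{\rm joint}+o(\tau_n),\qquad R_{\rm sep}=\omega_{\rm sep}+o(\tau_n).$$
*Both values are attained by `jointHVI`, with ellipsoids and boxes respectively, without knowledge of the target.*

The proof is in Appendix C. The conditions hold, for example, when $\log N\asymp\sqrt n$, $K=n^d$, and $N_0$ is polynomial in $n$.

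Suppose that the target is fixed, with means in $(0,1)^m$, and that $F$ has gradient $(g_j)$ at $v$. The gradient exists for almost every $v$, since $F$ is Lipschitz. Then Theorem 3 gives
$$\frac{R_{\rm joint}}{\tau_n}\to\sum_j\sqrt{g_j^\top\Sigma_jg_j},\qquad\frac{R_{\rm sep}}{\tau_n}\to\sum_j\sum_{i=1}^mg_{j,i}\sqrt{\Sigma_{j,ii}}.$$
The ratio of these limits is unbounded. For one target action with mean $(1/2,1/2)$, unit variances, and correlation $\varrho$, they are $\sqrt{(1+\varrho)/2}$ and $1$.

## 6 Related Work

The closest work is Alizadeh et al. (2024), from which we take the problem and the question about correlations. Wang et al. (2022) study an interactive form of off-policy multi-objective optimization. Gutowski et al. (2026) study an online hypervolume problem, again with per-objective bounds and approximate maximization. For one objective, optimizing against a whole confidence set is known to improve on pointwise penalties (Xie et al., 2021; Zanette et al., 2021). We borrow that principle.

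Blackwell (1956) observed that the minimax theorem fails for vector payoffs, and restored it through repeated play. We restore it for hypervolume through a list of strategies, and Case 2 in Appendix B uses his reduction to half-spaces. Committing to a list is known as $K$-adaptability in robust optimization (Bertsimas and Caramanis, 2010; Hanasusanto et al., 2015). The general bounds of Kurtz (2024) grow with the dimension of the uncertainty, while ours do not. Tu et al. (2024) compare notions of robust multi-objective performance. Kager and Thielen (2026) optimize the worst-case hypervolume of a front chosen after the scenario is revealed, which corresponds to our benchmark $v_*$.

Several of our tools are known. The formula $H(X)=\int(f_X-b)_+$ is a parallel-projection form of the scalarization identity of Zhang and Golovin (2020), and $\Phi_X$ is the classical first variation of volume. A lower bound of order $K^{-1/d}$ for known objectives appears in Zhang (2024). Estimates like Lemma 2(a) and 2(b) appear in Carlier et al. (2024) and Chazal et al. (2010), respectively. Expressing a risk through a modulus of continuity, as in Theorem 3, follows Donoho and Liu (1991).

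## 7 Conclusions

We prove a sharp minimax theorem for hypervolume over convex confidence sets. It turns joint pessimism into bilinear games followed by fixed mixing. It also answers the question about correlations: with enough policies, the first-order regret is determined by the error normal to the Pareto front.

We treat $m$ as fixed and do not optimize the constants that depend on it. Our method needs tractable convex optimization over the policy class, so it does not give a guarantee for policy gradients over a nonconvex parameterization. The exact benefit of correlations when $K^{-1/d}$ is comparable to the statistical error remains open.

## A Proof of Lemma 2

Let $G=-f_X$, which is convex and $2$-Lipschitz. By (3), $J^\top w_X(z)=(w_{X,i}(z)-1/m)_{i\le d}$ is a subgradient of $G$ at $z$. So it suffices to prove (a) and (b) for subgradients. With $e_i$ denoting the coordinate vectors, define
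$$A_\rho(z)=\sum_{i=1}^d\big[G(z+\rho e_i)+G(z-\rho e_i)-2G(z)\big].$$
Each term is nonnegative. Its integral along coordinate $i$ telescopes to two integrals of $G(\cdot+\rho e_i)-G$ over intervals of length $\rho$. Hence $\int_\Omega A_\rho\lesssim\rho^2$.

(a) Let $g$ be a subgradient at $z$, and let $\rho'=2d\rho$. The convex function $v\mapsto G(z+v)-G(z)-g\cdot v$ is nonnegative. It is at most $A_{\rho'}(z)$ at the points $\pm\rho'e_i$, and thus on the whole set $\|v\|_1\le\rho'$. Its subgradients on $\|v\|_1\le\rho'/2$ therefore have norm at most $2A_{\rho'}(z)/\rho'$. We take $o_\rho$ to be a constant multiple of $A_{\rho'}/\rho'$.

(b) The $i$-th entry of a subgradient lies between the backward and forward difference quotients with step $\rho$. These differ by at most $A_\rho/\rho$. The forward quotients of $f_X$ and $f_Y$ differ by at most $2\eta/\rho$. So the integral is $O(\rho+\eta/\rho)$, and we choose $\rho=\sqrt\eta$.

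(c) We have
$$H(Y)-H(X)-\int_{D_X}(f_Y-f_X)=\int_{D_X\triangle D_Y}|f_Y-b|.$$
On $D_X\triangle D_Y$, the value $b$ lies between $f_X$ and $f_Y$. So the integrand is at most $\eta$.

If $y\ge0$ is dominated by $X$, then $y-\eta\mathbf 1$ is dominated by $Y$. Since $Y\subseteq\mathbb R_+^m$, so is $(y-\eta\mathbf 1)_+$. The same holds with the roles exchanged. Applying $\zeta$ shows that the convex sets $D_X$ and $D_Y$ are within Hausdorff distance $2\eta$. Thus $|D_X\triangle D_Y|\lesssim\eta$. ∎

## B Proof of Theorem 2

### B.1 Upper Bound

Let $\eta=C_1\lambda^2$ for a large constant $C_1$. If $\eta>\tau$, the minimum in the theorem is of order $\tau^{3/2}$, and (8) suffices. So assume $\eta\le\tau$.

The nonempty compact convex subsets of $[0,1]^m$ have an $\eta/2$-net of size $\exp(O(\eta^{-d/2}))$ in the Hausdorff distance (Bronshtein, 1976). Shift its elements by $(\eta/2)\mathbf 1$, and call the resulting family of bodies $\mathcal X$. Every body $Y\subseteq[0,1]^m$ then has a *cover* $X\in\mathcal X$ with $0\le f_X-f_Y\le\eta$.

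In each case below, we construct $B\subseteq\Pi$ with $\log|B|\lesssim\eta^{-d/2}$. We let $S$ contain all mixtures of $m+1$ elements of $B$ with weights that are multiples of $1/\lceil\eta^{-2}\rceil$. Then $\log|S|\lesssim\eta^{-d/2}$, so $|S|\le K$ when $C_1$ is large. By Carathéodory's theorem, every $V\in\mathcal C$ satisfies
$$\mathrm{vol}(S,V)\ge H(Y)-O(\eta^2),\qquad Y=\mathrm{conv}\,V(B).$$

**Case 1: $\eta\le\tau<\sqrt\eta$.** The minimum is of order $\tau\sqrt\eta$. Let $B$ contain $O(\eta^{-m})$ policies whose values under $V_0$ form an $\eta$-net of $V_0(\Pi)$. For every $X\in\mathcal X$ that satisfies the hypothesis of Lemma 5, add the policies that solve (7) with $h=\eta^2$.

Fix $V\in\mathcal C$, and let $X$ cover $Y$. We have $f_{V_0(\Pi)}-2\tau\le f_Y\le f_{V(\Pi)}$. Therefore, $|f_X-f_{V'(\Pi)}|\le3\tau$ for all $V'\in\mathcal C$, and the policies for $X$ belong to $B$. The corresponding points $p_V(z)$ are dominated by $Y$. Lemmas 3 and 5 give
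$$H(Y)\ge v_*-O(\tau\sqrt\eta+\tau^2+\eta^2)=v_*-O(\tau\sqrt\eta).$$

**Case 2: $\sqrt\eta\le\tau$.** The minimum is of order $\eta$. Let $W$ be a minimal $\eta$-net of $\Delta$ in the $\ell_1$ norm, and let $\sigma_X(w)=\max_{v\in X}w\cdot v$. Call $X\in\mathcal X$ *small* if $H(X)<v_*-4|\Omega|\eta$.

Let $X$ be small and $V\in\mathcal C$. By (2), some $z$ has $f_{V(\Pi)}(z)>f_X(z)+4\eta$. So some $\pi$ has $w\cdot V(\pi)-\sigma_X(w)\ge4\eta$ for $w=w_X(z)$. After rounding $w$ to $W$, this quantity is still at least $\eta$.

The affine functions $V\mapsto w\cdot V(\pi)-\sigma_X(w)$, for $(w,\pi)\in W\times\Pi$, have a compact convex hull. By the minimax theorem, one convex combination of them is at least $\eta$ on all of $\mathcal C$. We merge its terms with equal $w$ by mixing their policies. This leaves at most $|W|$ policies, and under every $V\in\mathcal C$ one of them has a value not dominated by $X$.

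Let $B$ contain these policies for all small $X$, and one arbitrary policy. Fix $V\in\mathcal C$. The cover $X$ of $Y$ dominates $V(B)$, so it is not small. Hence $H(Y)\ge H(X)-O(\eta)\ge v_*-O(\eta)$. ∎

### B.2 Lower Bound

The vector $Ju$ has mean zero and range at least $\|u\|$. Thus $b(u)\ge\|u\|/m$. We prove the two terms of the bound separately.

**The term $K^{-1/d}$.** Let $\Pi=\Delta$, and let $\mathcal C$ contain only the identity map. On the cube $\|z\|\le1/(4m)$, we have $f_\Delta=1/m$ and $b\le1/(2m)$. Any $S\subseteq\Delta$ satisfies
$$f_S(z)=\frac1m-\min_{v\in S}b(\zeta(v)-z)\le\frac{1-\mathrm{dist}(z,\zeta(S))}m.$$
If $|S|\le K$, the distance is at least of order $K^{-1/d}$ on half of the cube. Hence $H(\Delta)-H(S)\gtrsim K^{-1/d}$.

**The second term.** We build an affine family of fronts whose volume decreases quadratically in the parameter. We then restore the lost volume with a bonus that can be collected only by guessing the parameter.

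Let $Q_0=\{\|z\|\le1/(16m^2)\}$ and $f(z)=\frac12-\frac12\|z\|_2^2$. Divide $Q_0$ into $P$ equal cubes of side $s$. We take $s$ as large as possible subject to $s^2\le\tau$ and $P\ge C_2\log K$, for a large constant $C_2$. Then $s\asymp\min\{\sqrt\tau,\lambda\}$. With $t=\min\{\tau,s\}$,
$$st\asymp\min\{\tau^{3/2},\tau\lambda,\lambda^2\}.$$

Fix a nonzero smooth function $\chi$ with compact support in $(0,1)^d$, and a small constant $\alpha>0$. Let $\theta\in[-1,1]^P$. On cube $j$, with rescaled coordinate $\xi\in[0,1]^d$, define a tangential and a normal displacement,
$$g(z)=-\alpha\theta_j\,t\,\chi(\xi),\qquad\nu(z)=\alpha\theta_j\,s^2\,\partial_1\chi(\xi).$$
Let $T(z)=z+g(z)e_1$ and
$$r_\theta(z)=JT(z)+\big(f(z)-z_1g(z)+\nu(z)\big)\mathbf 1.$$
This vector is affine in $\theta$. For small $\alpha$, it lies in $[1/4,3/4]^m$, and $T$ is a diffeomorphism of $Q_0$ that is the identity near the boundary.

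Since $f(T(z))=f(z)-z_1g-g^2/2$, the set $r_\theta(Q_0)$ is the graph over $Q_0$ of
$$f_\theta=f+E,\qquad E=(\nu+g^2/2)\circ T^{-1}.$$
The first and second derivatives of $\nu+g^2/2$ are $O(\alpha s)$ and $O(\alpha)$. Those of $T^{-1}$ are $O(1)$ and $O(\alpha/s)$. So those of $E$ are $O(\alpha s)$ and $O(\alpha)$. For small $\alpha$, the function $f_\theta$ is therefore concave, exceeds $b$ on $Q_0$, and has Lipschitz constant less than $1/m$.

Let $X_\theta=\mathrm{conv}\,r_\theta(Q_0)$. By concavity,
$$f_{X_\theta}(z)=\max_{u\in Q_0}\big[f_\theta(u)-b(u-z)\big].$$
Moving $u$ toward $z$ increases the bracket. So $f_{X_\theta}=f_\theta$ on $Q_0$. Outside $Q_0$, the maximum is attained on the boundary of $Q_0$ and does not depend on $\theta$.

The integrals of $\nu$ and $g^2\partial_1g$ vanish. A change of variables then gives
$$\int_{Q_0}E=\int_{Q_0}(\nu+g^2/2)(1+\partial_1g)=-q\|\theta\|_2^2,$$
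where
$$q=\alpha^2s^d\Big(st\int(\partial_1\chi)^2-\frac{t^2}2\int\chi^2\Big).$$
As $t\le s$ and $\int\chi^2\le\int(\partial_1\chi)^2$, we have $qP\asymp st$. With $G(\gamma)=H(X_0+\gamma\mathbf 1)$, we conclude that for $\gamma\in[0,1/4]$,
$$H(X_\theta+\gamma\mathbf 1)=G(\gamma)-q\|\theta\|_2^2,\qquad|Q_0|\gamma\le G(\gamma)-G(0)\le|\Omega|\gamma.\tag{10}$$

Now we define the instance. The actions are pairs $(z,\sigma)$, where $z$ is in a finite net of $Q_0$ and $\sigma\in\{-1,1\}^P$. Under $V_\theta$, this action has mean
$$r_\theta(z)+\frac{q}{|Q_0|}(\sigma\cdot\theta)\,\mathbf 1.$$
Let $\Pi$ be all mixtures of actions, and let $\mathcal C=\{V_\theta:\theta\in[-1,1]^P\}$. The bonus is $O(\alpha^2st)$ and the widths are $O(\alpha(t+s^2))$. So for small $\alpha$, all values lie in $[0,1]^m$ and all widths are at most $\tau$.

The full class can use $\sigma=\mathrm{sign}(\theta)$. If the net is fine enough, (10) gives, for every $\theta$,
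$$\mathrm{vol}(\Pi,V_\theta)\ge G(0)+q\|\theta\|_1-q\|\theta\|_2^2-qP/4\ge G(0)-qP/4.$$

Consider any set $S$ of $K$ policies, and let $\bar\sigma_k\in[-1,1]^P$ be the mean of $\sigma$ under policy $k$. For uniform $\theta\in\{-1,1\}^P$, the sub-Gaussian maximal inequality gives $\mathbb E\max_k\bar\sigma_k\cdot\theta\le\sqrt{2P\log K}$. Fix a sign vector $\theta$ for which the maximum is at most this bound. By (10), for large $C_2$,
$$\mathrm{vol}(S,V_\theta)\le G(0)+\frac{|\Omega|}{|Q_0|}\,q\sqrt{2P\log K}-qP\le G(0)-qP/2.$$
The gap is at least $qP/4\asymp st$. ∎

## C Proof of Theorem 3

Constants in this proof may also depend on the eigenvalue bounds of the target.

**Upper bound.** Let $\rho=\sqrt m+\sqrt{2\log(NK)}$ and $\rho_0=\sqrt m+\sqrt{2\log(N_0K)}$. A standard Gaussian vector in $\mathbb R^m$ has Euclidean norm above $\sqrt m+u$ with probability at most $e^{-u^2/2}$. So with probability at least $1-2/K$, the quantity $\sqrt n\,\|\Sigma_j^{-1/2}(\hat V_j-V_j)\|_2$ is at most $\rho$ for all actions and at most $\rho_0$ for the target actions.

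The joint learner uses the product of the ellipsoids $\{u:\sqrt n\,\|\Sigma_j^{-1/2}(u-\hat V_j)\|_2\le\rho\}$, each intersected with $[0,1]^m$. The separate learner uses their bounding boxes instead, which depend only on the diagonals. If the set is empty, the learner returns any policy.

On the event above, $V\in\mathcal C$. Moreover, on the target actions, every $V'\in\mathcal C$ satisfies the constraints that define the corresponding $\omega$, with $\tau_n$ replaced by
$$(\rho+\rho_0)/\sqrt n=(1+o(1))\tau_n.$$
Shrinking such a point toward $v$ to radius $\tau_n$ changes $F$ by $o(\tau_n)$. We apply (8) to the mixtures of target actions, whose widths are $O(\tau_n)$. The expected regret is at most
$$\omega+o(\tau_n)+O(K^{-1/d}+\tau_n^{3/2})+2/K=\omega+o(\tau_n).$$

**Lower bound.** Fix $\eta\in(0,1)$, and let $v'_j=v_j-\tau_nu_j$ attain $\omega$. A *decoy* for target action $j$ has mean $v_j-(1-\eta)\tau_nu_j$ and covariance $\Sigma'_j$. For joint learners, $\Sigma_j'=\Sigma_j$. For separate learners,
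$$\Sigma_j'=(1-\eta)u_ju_j^\top+\mathrm{diag}\big(\Sigma_{j,ii}-(1-\eta)u_{j,i}^2\big)_{i\le m}.$$
In both cases, the learner receives the same covariance information for a target action and its decoys. Also, $(1-\eta)\,u_j^\top\Sigma_j'^{-1}u_j\le1$, and the eigenvalues of $\Sigma'_j$ are bounded away from zero and infinity for fixed $\eta$.

Split the actions into $N_0$ groups of size at least $\lfloor N/N_0\rfloor$. In group $j$, place target action $j$ uniformly at random, independently of the other groups. Make the remaining actions in the group its decoys.

At the observation $v_j+\xi/\sqrt n$, the log-likelihood ratio of the target law to the decoy law is at most
$$(1-\eta)\log N+O_\eta\big(1+\|\xi\|\sqrt{\log N}+\|\xi\|^2\big).$$
Under the target law, $\xi\sim\mathcal N(0,\Sigma_j)$. So for large $N$, the ratio exceeds $N^{1-\eta/2}$ with probability at most $N^{-c}$, where $c>0$ depends on $\eta$.

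Let $\bar q_a$ be the largest weight that a returned policy puts on action $a$. Then $\sum_a\bar q_a\le K$. Fix a group and condition on the placements in the others. Let $\mathbb E_a$ refer to placing the target at $a$, and $\mathbb E_0$ to filling the group with decoys. A change of measure gives
$$\mathbb E_a\bar q_a\le N^{-c}+N^{1-\eta/2}\,\mathbb E_0\bar q_a.$$
We average over $a$ and sum over groups. The expected sum of $\bar q_a$ over all target actions is at most
$$N_0\Big(N^{-c}+\frac{KN^{1-\eta/2}}{\lfloor N/N_0\rfloor}\Big)=o(1).$$
The value of each returned policy is within $O(\tau_n)$ times this random sum of the convex hull of the decoy means. Therefore, on average over the placements,
$$\mathbb E\,\mathrm{vol}(\hat S,V)\le F\big(v-(1-\eta)\tau_nu\big)+o(\tau_n)\le F(v)-\omega+O(\eta\tau_n)+o(\tau_n).$$
The constant in $O(\eta\tau_n)$ does not depend on $\eta$. Letting $\eta\to0$ completes the proof. ∎
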